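# The Approximation Threshold of Active Hypothesis Testing under Limited Information

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker must identify one of $J$ hypotheses by querying noisy workers. Each worker reports whether the hypothesis lies in a given set, and only a lower bound $\alpha$ on the accuracy of the reports is known. We determine how close to the optimal cost an efficient policy can come when that cost is driven by the number of hypotheses. For arbitrary sets and error probability $\delta$, we give a polynomial-time policy whose expected cost is at most

$$\rho(\alpha)=\frac{4\alpha}{(\sqrt{\alpha}+\sqrt{1-\alpha})^2}$$

times the optimum, plus $O(\sqrt J\log(J/\delta))$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no smaller factor is possible, even if the accuracies are known exactly and an additive term $J^{1-\epsilon}$ is allowed. The factor falls from $4$ to $1$ as the noise grows, so that for weak workers a convex program gives the optimal cost. We obtain the corresponding threshold for every pair of full-support answer distributions on a finite set, in terms of the ladder height of the log-likelihood ratio.

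## 1 Introduction

We study active sequential hypothesis testing in the form proposed by Cecchi and Hegde [1]. There are $J$ hypotheses and $W$ actions, which we think of as workers. Each worker has a *principal set* of hypotheses and gives a noisy indication of whether the true one belongs to it. The decision maker knows these sets, but has only a bound on the noise. The aim is to name the true hypothesis with probability $1-\delta$ at the least expected cost.

The classical theory, which begins with Chernoff [2], fixes the instance and lets $\delta$ vanish. In that limit all the effort goes into confirming a hypothesis that has already been found. Task labelling, diagnosis and content search often present the opposite situation. A moderate confidence is enough, but there are many labels and most workers recognize only a few. The effort then goes into the search, and the question is whom to ask and in what order.

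We answer this question, with the best constant available to an efficient policy, for workers of a common quality and all instances whose optimal cost is large compared with $\sqrt J\log(J/\delta)$. This includes every instance with principal sets of size at most $J^{1/2-\epsilon}$ and $\delta\ge 1/\mathrm{poly}(J)$, however the sets overlap. Noise makes the search more expensive, but it also makes the search easier to plan, and we measure this second effect exactly.

### 1.1 Related work

The policy of [1] has expected sample size $K_1\log(1/\delta)+K_0$, and the lower bound there has the same order in $\delta$. The constants do not match, and the dependence on $J$ is not compared with the optimum. That paper closes by asking how cheap, broad, unskilled workers should be weighed against expensive, narrow, skilled ones.

For known noise, Naghshvar and Javidi [3] bound the cost in terms of information rates, and Nowak [4] treats families with geometric structure. Greedy policies have logarithmic approximation guarantees [5]; see [6] for persistent noise. Exactly optimal policies are known for symmetric search over disjoint locations [7], and for finding one atypical sequence among independent ones [8, 9]. We borrow the restarted one-sided test of [8, 9], and the exponential detection law of search theory [10].

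Without noise, the problem is that of the optimal decision tree under a uniform prior. The greedy tree is within an unspecified constant of optimal when the optimum is polynomial in $J$, a consequence of the $O(\log J/\log \mathrm{OPT})$ bound of [11]. The problem contains min-sum set cover [12], whose approximation threshold is $4$ by a theorem of Feige, Lovász and Tetali [13]. Our hardness construction uses their inverse-square weights and Feige's set system [14], in the form applied to concave coverage in [15, 16]. The idea of smoothing a fractional schedule by a kernel comes from Bansal, Batra, Farhadi and Tetali [17]. These covering results concern fixed selections or orderings of sets. Here the benchmark may react to every false positive, and both bounds have to account for that.

**Our contribution.** First, we give a convex program that bounds the cost of every adaptive policy from below (Theorem 1). Second, we turn its solution into a policy that needs only limited information and is within a factor $\rho$ of optimal (Theorem 2). Third, we show that $\rho$ cannot be improved in polynomial time, for any noise distribution in our model (Theorem 3). To our knowledge, no sharp approximation constant was previously known for noisy active hypothesis testing. For workers of unequal quality we obtain a slightly larger factor, which still tends to $1$ for weak workers.

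## 2 Model

Let $\mathcal J=\{1,\dots,J\}$, with $J\ge2$, and let $j^*$ be the true hypothesis. Worker $w$ has a principal set $\mathcal J_w\subseteq\mathcal J$ and a cost $c_w$ per query. Put $g_{w,j}=1$ if $j\in\mathcal J_w$, and $g_{w,j}=-1$ otherwise.

Each worker has a *nominal pair* of distributions $P_w^{1},P_w^{-1}$ on a finite set of answers. The *score* of an answer $y$ in favour of the sign $g$ is

$$\xi_w^g(y)=\log\frac{P_w^{g}(y)}{P_w^{-g}(y)} .$$

In the *nominal model*, each answer of worker $w$ is a fresh draw from $P_w^{g}$ with $g=g_{w,j^*}$. The decision maker knows only that the workers are at least this good.

**Assumption 1.** *Whenever $w$ is queried and $g=g_{w,j^*}$, the conditional law of the score $\xi_w^g$ of the answer, given the past, stochastically dominates its law under $P_w^g$.*

The main example is the *binary worker of quality* $\alpha_w\in(1/2,1)$, whose answers are $\pm1$ with $P_w^g(g)=\alpha_w$. We write $\Delta_w=2\alpha_w-1$. Assumption 1 then says that each answer is correct with conditional probability at least $\alpha_w$. This contains the model of [1], and also lets accuracies vary adversarially over time. In general, the assumption says that the nominal pair is least favourable in the sense of Huber [18].

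**Assumption 2.** *Any two hypotheses are separated by some principal set. For some constant $K$, every worker has $1\le c_w\le K$ and $|\xi_w^g|\le K$, and both Kullback–Leibler divergences of its nominal pair are at least $1/K$.*

Constants in $O(\cdot)$ depend only on $K$. In particular they do not depend on $W$.

A policy chooses queries adaptively, possibly at random, and then names a hypothesis. It is *$\delta$-correct* if, for every $j^*$, it names $j^*$ with probability at least $1-\delta$. Its *cost* is the expected total cost of its queries when $j^*$ is uniform. It is *efficient* if it takes polynomial time per query.

Our benchmark $C^*$ is the infimum of the costs of $\delta$-correct policies in the nominal model, with no limit on computation. The nominal model satisfies Assumption 1, so no policy can guarantee a cost below $C^*$ under limited information.

## 3 Looks and the scanning program

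Fix a worker $w$ and a *reference sign* $g$. Let $X(l)$ be the sum of $l$ independent copies of the score $\xi=\xi_w^g$ under $P_w^g$. This walk has drift $D=\mathbb E\xi>0$. Its first ladder time is $\tau=\min\{l:X(l)>0\}$, and its ladder height is $H=X(\tau)$. Define

$$\mu=\mathbb E\tau,\qquad p=1-\mathbb Ee^{-H},\qquad \tilde p=1-\mathbb Ee^{-H/2},\qquad \kappa=\frac p\mu,$$

and

$$\rho=\Big(\frac{2\tilde p}{p}\Big)^2\in(1,4). \tag{1}$$

We add a subscript $w$ when needed, and regard these parameters as supplied with the nominal pair. Wald's identity gives $D\mu=\mathbb EH$. Since $0<H\le K$, it follows that $1\le\mu\le K^2$ and $e^{-K}D\le\kappa\le D$. Let $\gamma\geq 1$ be the largest value of $D/\kappa$ over all workers and both signs.

For a binary worker of quality $\alpha$, the height $H=\log\frac{\alpha}{1-\alpha}$ is constant and $\mu=1/\Delta$. Hence

$$\kappa=\frac{\Delta^2}{\alpha},\qquad \rho=\frac{4\alpha}{(\sqrt\alpha+\sqrt{1-\alpha})^2},\qquad \frac D\kappa=\gamma(\alpha):=\frac{\alpha}{\Delta}\log\frac{\alpha}{1-\alpha}. \tag{2}$$

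We use two ways of consulting a worker. Both start a new sum of scores at zero and have a threshold $B\ge1$.

- A *verdict* queries $w$ until the sum leaves $(-B,B)$, and reports the sign that the sum favours.
- A *look* queries $w$ until the sum in favour of the reference is positive or at most $-B$. In the first case the look is *quiet*, and in the second it raises an *alarm*.

**Lemma 1.** *Under Assumption 1, the following hold conditionally on the past.*

1. *A verdict has expected cost $O(B)$ and is wrong with probability at most $e^{-B}$.*
2. *If the reference equals $g_{w,j^*}$, a look uses at most $\mu_w$ queries on average and raises an alarm with probability at most $e^{-B}$.*
3. *Otherwise, a look has expected cost $O(B)$ and is quiet with probability at most $1-p_w$.*

We next remove the workers with large principal sets from consideration. Start with the single part $\mathcal J$. As long as some principal set divides some part into two pieces, both larger than $\sqrt J$, make that division. This takes fewer than $\sqrt J$ divisions, and we call the final parts *cells*.

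In a cell $\mathcal C$, give worker $w$ the reference $-1$ if $|\mathcal J_w\cap\mathcal C|\le\sqrt J$, and the reference $1$ otherwise. Let $A_w$ be the set of $j\in\mathcal C$ for which $g_{w,j}$ differs from the reference. Then $|A_w|\le\sqrt J$. Put $\mathcal C^\circ=\bigcup_wA_w$. By Assumption 2, this set misses at most one element of $\mathcal C$.

A *schedule* is a nondecreasing function $n:[0,\infty)\to\mathbb R_+^W$ with $\sum_wc_wn_w(t)\le t$. For $j\in\mathcal C^\circ$, let

$$Q_j^n(t)=\exp\Big(-\sum_{w:\,j\in A_w}\kappa_wn_w(t)\Big).$$

The *scanning program* is

$$\Lambda_{\mathcal C}=\inf_n\sum_{j\in\mathcal C^\circ}\int_0^\infty Q_j^n(t)\,dt,\qquad \Lambda=\frac1J\sum_{\mathcal C}\Lambda_{\mathcal C}. \tag{3}$$

It minimizes a convex function under linear constraints.

The *uniform schedule* picks, for each $j\in\mathcal C^\circ$, a worker $w(j)$ with $j\in A_{w(j)}$, and spends $t/|\mathcal C|$ on that worker on behalf of $j$. It has $\int Q_j^n=O(|\mathcal C|)$ for each $j$. Therefore

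$$\Lambda_{\mathcal C}=O(|\mathcal C|^2),\qquad \Lambda=O(J). \tag{4}$$

### 3.1 A lower bound on the cost

Call an instance *homogeneous* if all workers have the same nominal pair and one of the following holds:

- the law of $\xi^g$ under $P^g$ is the same for both signs, as it is for binary workers;
- all principal sets have size at most $\sqrt J$.

In either case, a single score law governs all workers in all cells. The costs may still differ.

**Theorem 1.** *For every instance and every $\delta\in(0,1)$,*

$$\gamma\,C^*\ge(1-\delta)\Lambda-O(\log J).$$

*If the instance is homogeneous, then*

$$\rho\,C^*\ge(1-\delta)\Lambda-O(\log J).$$

The proof is in Section A.2. We run a policy in a fictitious environment where every worker follows the reference, and record the expected numbers of queries. These numbers form a schedule. A change of measure bounds the probability that $j$ is still undiscovered in terms of that schedule, which gives the first inequality.

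The second inequality also uses the overshoot of the likelihood ratio. Let $T_x=\min\{l\ge0:x+X(l)>0\}$, and put

$$\phi(x)=\mathbb E\big[e^{-x-X(T_x)}+\kappa T_x\big],\qquad \bar F(y)=\mathbb P\{H>y\}.$$

**Lemma 2.**

1. *We have $0\le\phi(x)\le e^{-x}$, and $\phi(x)=e^{-x}$ for $x\ge0$. Also $\phi(x)=\frac\kappa D\max\{-x,0\}+O(1)$.*
2. *For all $x$, $\ \phi(x)\le\kappa+\mathbb E\phi(x+\xi)$.*
3. *For $x\ge0$, $\ \int_0^\infty\phi(y-x)\bar F(y)\,dy=p(1+x)$.*

Parts 1 and 2 express the classical optimality of the one-sided sequential test; see Lorden [19]. Part 3 shows that averaging $\phi$ against the ladder-height tail gives an affine function. For this reason $\bar F$ is the right kernel for converting an adaptive policy into a solution of (3).

## 4 Poisson scanning: the selection policy

### 4.1 The policy

Let $B=\log(4J^3/\delta)$. The policy SCAN proceeds as follows.

0. With probability $\delta(1-1/J)$, name an arbitrary hypothesis and stop.
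1. Find the cell $\mathcal C$ by following the divisions that created the cells, with one verdict per division.
2. Let $T_{\mathcal C}=\lceil|\mathcal C|\sqrt J\rceil$. Among schedules on the integer times $0,\dots,T_{\mathcal C}$, find one that minimizes $\sum_t\sum_{j\in\mathcal C^\circ}Q_j^n(t)$ to within $|\mathcal C|$.
3. In epoch $t=1,\dots,T_{\mathcal C}$, draw for each $w$ an independent Poisson number of looks with mean $(n_w(t)-n_w(t-1))/\mu_w$. Perform these looks in any order. End this step at the first alarm.
4. If worker $w$ raised an alarm, take $A_w$ as the list of candidates. If there was no alarm, take $\mathcal C$. While two candidates remain, eliminate one by a verdict from a worker who separates them. Name the survivor, or any hypothesis if the list is empty.

For binary workers, a look simply repeats the question until the reference answer leads by one or trails by a large margin.

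### 4.2 An upper bound

**Theorem 2.** *The policy SCAN is efficient. Under Assumption 1 it is $\delta$-correct, and its cost is at most*

$$(1-\delta)\Lambda+O\big(\sqrt J\log(J/\delta)\big).$$

*Consequently its cost is at most $\gamma\,C^*+O(\sqrt J\log(J/\delta))$ on every instance, and at most*

$$\rho\,C^*+O\big(\sqrt J\log(J/\delta)\big)$$

*on every homogeneous instance.*

The proof is in Section A.3. Because the numbers of looks are Poisson, hypothesis $j$ survives $t$ epochs without an alarm with probability at most $Q_j^n(t)$. A worker who is better than nominal shortens the looks that should be quiet, and raises more of the alarms that should be raised. Both effects lower the cost, so the actual accuracies are never needed.

Suppose all principal sets have size at most $s\le\sqrt J$. Then $\sum_jQ_j^n(t)\ge J-1-O(st)$, and so $\Lambda=\Omega(J/s)$. For $s\le J^{1/2-\epsilon}$ and $1/\mathrm{poly}(J)\le\delta\le1/2$, the additive term is therefore $o(C^*)$.

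## 5 Optimality of the factor

### 5.1 A matching hardness result

**Theorem 3.** *Fix a nominal pair of distinct, full-support distributions with rational probabilities, and let $\rho$ be given by (1) for the reference $-1$. Fix $\delta\in(0,1)$ and $0<\epsilon<\min\{1/2,\rho-1\}$. Consider instances in which every worker has this pair, unit cost, and a principal set of size at most $J^\epsilon$.*

*On these instances it is NP-hard to approximate $C^*$ within a factor $\rho-\epsilon$. Moreover, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient policy is $\delta$-correct with cost at most*

$$(\rho-\epsilon)\,C^*+J^{1-\epsilon}$$

*on all of them, even in the nominal model.*

The proof is in Section A.4. We build instances in which the principal sets either contain a hidden partition of the hypotheses, or behave like independent random sets. In the second case, a martingale argument shows that adaptivity gains nothing over Poisson looks. In the first case, a policy that knows the partition gains a factor approaching $\rho$.

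### 5.2 The effect of the noise

The table evaluates (2) for binary workers.

| $\alpha$ | 0.55 | 0.6 | 0.7 | 0.8 | 0.9 | $\to1$ |
|---|---|---|---|---|---|---|
| $\rho(\alpha)$ | 1.103 | 1.212 | 1.461 | 1.778 | 2.250 | 4 |
| $\gamma(\alpha)$ | 1.104 | 1.216 | 1.483 | 1.848 | 2.472 | $\infty$ |

When all qualities equal $\alpha$, the first row is the exact threshold. When the qualities differ and the largest is $\alpha$, the threshold lies between the two rows, since $\gamma(\alpha)$ is increasing. The rows are within $4\%$ of each other for $\alpha\le0.8$.

**Weak workers.** If all $\Delta_w\le\Delta$, then $\gamma\le1+\Delta+O(\Delta^2)$ as $\Delta\to0$. Up to this factor and the additive term, $(1-\delta)\Lambda$ is the optimal cost both in the nominal model and under limited information.

**Breadth, skill and price.** In the variables $c_wn_w$, a binary worker enters (3) only through its principal set and the number $\Delta_w^2/(\alpha_wc_w)$. Solving (3) thus settles the trade-off raised at the end of [1], to the accuracy of Theorem 2.

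## 6 Discussion and conclusion

For homogeneous instances in which the search dominates, we have found the best factor that an efficient policy can guarantee. A policy that knows only a bound on the noise attains it, and knowing that the bound is exact does not improve it.

Three questions remain. The guarantee is informative only when $C^*$ exceeds the additive term; below that scale, resolving an alarm can cost as much as raising one. For workers of unequal quality, the gap between $\rho$ and $\gamma$ is open. Finally, we have not optimized the coefficient of $\log(1/\delta)$, so the transition to Chernoff's regime is not described.

# Supplementary material

## A Extended proofs

### A.1 Additional notation

Both lower bounds use the following construction. Fix a cell $\mathcal C$ and a policy that is $\delta$-correct in the nominal model. Let $C_j$ be its expected cost when $j^*=j$. Write $\mathbb P_j$ for the nominal law under $j$, and $\mathbb P_0$ for the law under which every worker answers according to its reference sign.

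Repeat the following round with fresh randomness.

- Run the policy and obtain its output $\hat j$.
- Take a verdict with threshold $6\log J$ from worker $w(\hat j)$, or from any worker if $\hat j\notin\mathcal C^\circ$.
- Halt if the verdict differs from the reference.

Let $\sigma\in[0,\infty]$ be the total cost at halting. For $j\in\mathcal C^\circ$, a round halts with $\mathbb P_j$-probability at least $(1-\delta)(1-J^{-6})$. Wald's identity gives

$$\mathbb E_j\sigma\le\frac{C_j+O(\log J)}{(1-\delta)(1-J^{-6})}. \tag{5}$$

Every verdict costs at least $1$, and under $\mathbb P_0$ only a wrong verdict causes a halt. Hence

$$\mathbb P_0\{\sigma\le t\}\le tJ^{-6}. \tag{6}$$

Now stop the procedure when it halts, or just before its cost would exceed $t$. The number of queries made is a stopping time bounded by $t$. Let $N_w(t)$ count the queries to $w$, and put $n_w(t)=\mathbb E_0N_w(t)$. Then $n$ is a schedule.

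For $j\in\mathcal C^\circ$, let $n_j(t)=\sum_{w:j\in A_w}n_w(t)$. Let $X_j(t)$ be the sum of the scores, in favour of the reference, of all answers from workers with $j\in A_w$. The likelihood ratio of $\mathbb P_j$ to $\mathbb P_0$ on the stopped history is $e^{-X_j(t)}$. Therefore

$$\mathbb P_j\{\sigma>t\}=\mathbb E_0\big[e^{-X_j(t)}\mathbb 1\{\sigma>t\}\big]. \tag{7}$$

### A.2 Proof of Theorem 1

Put $T=J^2$. Let $\beta=\gamma$ in general, and $\beta=\rho$ for the homogeneous statement.

**Proposition 1.** *There is a schedule $n'$ such that, for all $j\in\mathcal C^\circ$,*

$$\int_0^TQ_j^{n'}(t)\,dt\le\beta\,\mathbb E_j\sigma+O(1).$$

*Proof.* **General case.** Let $x=\mathbb E_0X_j(t)=\sum_{w:j\in A_w}D_wn_w(t)\ge0$. Insert the tangent bound $e^{-X}\ge e^{-x}(1+x-X)$ into (7). Since $|X_j(t)|\le Kt$, the bound (6) gives, for $t\le T$,

$$\mathbb P_j\{\sigma>t\}\ge e^{-x}-(1+2Kt)\,\mathbb P_0\{\sigma\le t\}\ge e^{-x}-O(1/T).$$

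The function $n'(t)=\gamma\,n(t/\gamma)$ is a schedule. As $\gamma\kappa_w\ge D_w$, we have $Q_j^{n'}(t)\le\mathbb P_j\{\sigma>t/\gamma\}+O(1/T)$. Integrating over $[0,T]$ proves the claim.

**Homogeneous case.** We first show that, for every real $z$ and every $t\le T$,

$$\mathbb P_j\{\sigma>t\}\ge e^{-z}\big(\phi(-z)-\kappa n_j(t)\big)-O(1/T). \tag{8}$$

Suppose $z\ge0$. By Lemma 2(1), $e^{-X_j}\ge e^{-z}\phi(X_j-z)$, and the right side is $O(1+t)$ uniformly in $z\ge0$. Thus (6) and (7) give

$$\mathbb P_j\{\sigma>t\}\ge e^{-z}\,\mathbb E_0\phi(X_j(t)-z)-O(1/T).$$

By Lemma 2(2), the process $\phi(X_j-z)+\kappa\sum_{w:j\in A_w}N_w$, indexed by the number of queries, is a $\mathbb P_0$-submartingale. Optional stopping yields (8). If $z<0$, then $e^{-z}\phi(-z)=1$, and (8) follows from the case $z=0$.

Next, the definitions of $p$, $\tilde p$ and $\rho$ give

$$\frac1p\int_0^\infty e^{-y}\bar F(y)\,dy=1,\qquad \frac1p\int_0^\infty e^{-y/2}\bar F(y)\,dy=\sqrt\rho. \tag{9}$$

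Put $t_y=te^{-y/2}/\sqrt\rho\le t$, and define

$$n'(t)=\frac1p\int_0^\infty n(t_y)\,\bar F(y)\,dy.$$

This function is nondecreasing. By the second identity in (9), $\sum_wc_wn'_w(t)\le t$, so $n'$ is a schedule.

Fix $t\le T$ and let $x=\kappa\sum_{w:j\in A_w}n'_w(t)$, so that $Q_j^{n'}(t)=e^{-x}$. Apply (8) at time $t_y$ with $z=x-y$, and integrate against the probability density $e^{-y}\bar F(y)/p$. By Lemma 2(3), the main term is

$$\frac{e^{-x}}p\int_0^\infty\big(\phi(y-x)-\kappa n_j(t_y)\big)\bar F(y)\,dy=e^{-x}(1+x-x)=e^{-x}.$$

Hence

$$Q_j^{n'}(t)\le\frac1p\int_0^\infty\mathbb P_j\{\sigma>t_y\}\,e^{-y}\bar F(y)\,dy+O(1/T).$$

For fixed $y$, we have $\int_0^\infty\mathbb P_j\{\sigma>t_y\}\,dt=\sqrt\rho\,e^{y/2}\,\mathbb E_j\sigma$. Integrating over $t\in[0,T]$ and using (9) once more gives the bound $\rho\,\mathbb E_j\sigma+O(1)$. $\square$

*Proof of Theorem 1.* Follow $n'$ until time $T$, and spend the further budget $t-T$ on the uniform schedule. Since $Q_j^{n'}$ is nonincreasing, the integral beyond $T$ is at most

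$$O(J)\,Q_j^{n'}(T)\le O(1/J)\int_0^TQ_j^{n'}(t)\,dt.$$

Let $C=\frac1J\sum_jC_j$ be the cost of the policy. Summing Proposition 1 over hypotheses and cells, and using (5), we obtain

$$(1-\delta)\Lambda\le\big(1+O(1/J)\big)\big(\beta C+O(\log J)\big).$$

Divide by the first factor on the right. By (4), this lowers the left side by $O(1)$. Taking the infimum over policies completes the proof. $\square$

### A.3 Proof of Theorem 2

**Running time.** Step 2 minimizes a convex function with polynomially bounded gradient over a bounded polytope of polynomial size. The ellipsoid method reaches the required accuracy in polynomial time. The other steps are elementary.

**Correctness.** Steps 1–4 name $j^*$ unless a verdict is wrong or a worker with the correct reference raises an alarm. There are at most $2J$ verdicts. The expected number of looks drawn is at most $T_{\mathcal C}\le2J^{3/2}$, because $c_w,\mu_w\ge1$. By Lemma 1, these steps err with probability at most $4J^{3/2}e^{-B}\le\delta/J$. Together with Step 0, the error probability is at most $\delta$.

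**Cost.** We bound the cost of Steps 1–4 in four parts.

*Verdicts and deviating looks.* Step 1 costs $O(\sqrt JB)$, and so does Step 4 after an alarm. A look whose reference differs from $g_{w,j^*}$ ends Step 3 with conditional probability at least $\min_wp_w=\Omega(1)$. Such looks therefore cost $O(B)$ in total.

*A wrong cell.* Whatever cell is chosen, the remaining expected cost is $O(J^{3/2}B)$. A wrong cell is chosen with probability at most $\sqrt Je^{-B}$, so this event contributes $O(B)$. From now on the cell is correct.

*Looks with the correct reference.* Any schedule satisfies $\sum_{t\ge0}Q_j^n(t)\le1+\int_0^\infty Q_j^n$. The schedule chosen in Step 2 therefore satisfies

$$\sum_{t=0}^{T_{\mathcal C}}\sum_{j\in\mathcal C^\circ}Q_j^n(t)\le\Lambda_{\mathcal C}+2|\mathcal C|. \tag{10}$$

Let $j^*=j\in\mathcal C^\circ$. If $N$ is Poisson with mean $\lambda$, then $\mathbb E(1-p)^N=e^{-p\lambda}$. By Lemma 1(3) and induction over the epochs, there is no alarm in the first $t$ epochs with probability at most $Q_j^n(t)$.

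Write $b(t)=\sum_wc_wn_w(t)$. Given that epoch $t$ is reached, its looks with the correct reference cost at most $b(t)-b(t-1)$ on average, by Lemma 1(2). Since $b(t)\le t$ and $Q_j^n$ is nonincreasing, summation by parts gives

$$\sum_{t=1}^{T_{\mathcal C}}Q_j^n(t-1)\big(b(t)-b(t-1)\big)\le\sum_{t=0}^{T_{\mathcal C}}Q_j^n(t).$$

By (10), these hypotheses contribute at most $\Lambda+2$ to the average cost. The possible element of $\mathcal C\setminus\mathcal C^\circ$ pays at most $T_{\mathcal C}$. All such elements contribute at most $\frac1J\sum_{\mathcal C}T_{\mathcal C}=O(\sqrt J)$.

*No alarm.* By (4), (10) and monotonicity, $\sum_{j\in\mathcal C^\circ}Q_j^n(T_{\mathcal C})=O(|\mathcal C|/\sqrt J)$. Running Step 4 on a whole cell therefore contributes at most

$$\frac1J\sum_{\mathcal C}\Big(1+O\big(|\mathcal C|/\sqrt J\big)\Big)\,O(|\mathcal C|B)=O(\sqrt JB).$$

The four parts add up to at most $\Lambda+O(\sqrt JB)$. Step 0 multiplies this by $1-\delta+\delta/J$, and $\Lambda/J=O(1)$. This proves the first bound of the theorem. The other two follow from Theorem 1. $\square$

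### A.4 Proof of Theorem 3

We reduce from hypergraph label cover. An instance consists of a regular $h$-uniform hypergraph $(\mathcal V,\mathcal E)$, alphabets $\mathcal A$ and $\mathcal B$, and maps $\pi_{e,v}:\mathcal A\to\mathcal B$ for $v\in e\in\mathcal E$. A labelling $a:\mathcal V\to\mathcal A$ *strongly satisfies* $e$ if the $h$ values $\pi_{e,v}(a(v))$ are all equal. It *weakly satisfies* $e$ if at least two of them are equal.

We use the following form of Feige's theorem [14], as stated in [15, 16].

> For every $h\ge2$ and $\iota>0$, there is a constant size of $\mathcal B$ for which it is NP-hard to distinguish between two cases. YES: some labelling strongly satisfies every edge. NO: no labelling weakly satisfies more than a fraction $\iota$ of the edges.

**Construction.** Let $m$ be a large constant. Put $\zeta=m^{-2}$, and take $h$ large in terms of $\zeta$ and the nominal pair. Put $L=\lceil h/\zeta\rceil$ and $\iota=\zeta/L^2$. Given a label cover instance, let $k=|\mathcal V|$ and

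$$\Omega=\{(e,f):e\in\mathcal E,\ f:\mathcal B\to e\},\qquad \Omega_{v,a}=\{(e,f):v\in e,\ f(\pi_{e,v}(a))=v\}.$$

In the YES case, the $k$ sets $\Omega_{v,a(v)}$ partition $\Omega$.

For $i=1,\dots,m$, let $d_i=\lceil k/\zeta\rceil(m!/i)^2$. A *block of class $i$* is a copy of $\Omega\times[d_i]$. Put

$$J_0=|\Omega|\sum_id_i,\qquad M=J_0^{\lceil2/\epsilon\rceil}.$$

The hypotheses are the elements of $M$ disjoint blocks of each class. Each block has one worker with principal set $\Omega_{v,a}\times[d_i]$ for every pair $(v,a)$. It also has one worker for every singleton, which ensures Assumption 2.

The construction has polynomial size. We have $J=MJ_0$, $J_0\le J^{\epsilon/2}$ and $M\ge J^{1-\epsilon/2}$. There is one cell, all references are $-1$, and $\mathcal C^\circ=\mathcal J$. Class $i$ has prior mass $i^{-2}/Z$, where $Z=\sum_{i\le m}i^{-2}\in[1,2]$. Put

$$V=\frac{4Mk}{\kappa Z}.$$

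Below, constants in $O(\cdot)$ do not depend on $m$, and $o(\cdot)$ refers to $J\to\infty$.

**Proposition 2.** *In the YES case,*

$$C^*\le(1-\delta)\frac V\rho\big(\log m+O(1)\big)+o(M).$$

*Proof.* Scan with the $k$ workers of the partition in each block, and keep a cumulative score for each. In stage $s=1,2,\dots$, query every such worker of class $i\le s$ until its score exceeds $2\log(s/i)$. Stop as soon as some score is at most $-B$, and apply Step 4 to that worker's principal set. Precede all this by Step 0.

There are at most $J$ scanning workers and at most $J$ verdicts, so the policy is $\delta$-correct as in Section A.3. The one scanning worker whose set contains $j^*$ costs $O(B)$, and Step 4 costs $O(J_0B)=o(M)$.

Let $R_l$ be the sum of $l$ independent ladder heights, with $R_0=0$. By Wald's identity, any other scanning worker of class $i$ uses on average at most

$$\mu\sum_{l\ge0}\mathbb P\{R_l\le2\log(s/i)\}=\mu\sum_{l\ge0}\mathbb P\{i\le se^{-R_l/2}\}$$

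queries through stage $s$. The sum over $i$ is at most $\mu s\sum_l(1-\tilde p)^l=\mu s/\tilde p$. There are $Mk$ scanning workers in each class.

Let $S$ be the all-time maximum of the score walk of the worker whose set contains $j^*$. By a change of measure, its ladder heights have the defective law $e^{-y}\,\mathbb P\{H\in dy\}$, with defect $p$. Hence

$$\mathbb Ee^{S/2}=p\sum_{l\ge0}(1-\tilde p)^l=p/\tilde p.$$

If $j^*$ has class $i$, the scan ends by stage $\lceil ie^{S/2}\rceil$. This stage is independent of the other workers' walks. Averaging over $i$, their cost is at most

$$\frac{Mk\mu}{Z\tilde p}\sum_{i\le m}\frac1{i^2}\Big(\frac{ip}{\tilde p}+1\Big)=\frac{Mk}{Z}\,\frac{\mu p}{\tilde p^2}\,\big(\log m+O(1)\big).$$

Finally, $\mu p/\tilde p^2=4/(\kappa\rho)$, and Step 0 multiplies the cost by $1-\delta+\delta/J$. $\square$

For the NO case, take any $\delta$-correct policy and use the notation of Section A.1.

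**Proposition 3.** *In the NO case, fix a block and a time $t\le J^2$. Let $N$ count the queries to the workers of this block within budget $t$, and let $u=\mathbb E_0N/k$. The average of $\mathbb P_j\{\sigma>t\}$ over the block is at least*

$$e^{-\kappa u}-\zeta(3+2u)-J^{-4}.$$

*Proof.* Let $N_e$ count the queries to workers $(v,a)$ of the block with $v\in e$. By regularity, the average of $N_e$ over the edges is at most $hN/k$.

*Exceptional edges.* Call $e$ *crowded* if $N_e>L$. At most a fraction $\zeta N/k$ of the edges are crowded.

Call an uncrowded edge *colliding* if there are queried workers $(v,a)$ and $(v',a')$, with $v\ne v'$ in $e$, such that $\pi_{e,v}(a)=\pi_{e,v'}(a')$. Fix the history, and label each vertex independently by a uniform choice among its queried labels, or arbitrarily if it has none. Each colliding edge is then weakly satisfied with probability at least $L^{-2}$. So at most a fraction $L^2\iota=\zeta$ of the edges collide. Call the remaining edges *good*.

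*A martingale bound.* Fix $e$, and use only the first $L$ queries counted by $N_e$. For $v\in e$ and $b\in\mathcal B$, let $X_{v,b}$ be the sum of the scores from workers $(v,a)$ with $\pi_{e,v}(a)=b$. Put

$$s_e=\frac1h\sum_{v\in e}\sum_{b\in\mathcal B}\big(1-\phi(X_{v,b})\big).$$

Initially $s_e=0$. By Lemma 2, each of these queries changes $hs_e$ by $O(1)$, with conditional $\mathbb P_0$-mean at most $\kappa$. The martingale part of $hs_e$ therefore has variance $O(L)$. For $h$ large,

$$\mathbb E_0\,s_e^+\le\frac{\kappa\,\mathbb E_0N_e}{h}+O\Big(\frac{\sqrt L}{h}\Big)\le\frac{\kappa\,\mathbb E_0N_e}{h}+\zeta, \tag{11}$$

where $s_e^+=\max\{s_e,0\}$.

*An elementary inequality.* There are numbers $\varepsilon_h\to0$ such that, for all real $x$,

$$h\log\Big(1+\frac{e^{-x}-1}{h}\Big)\ge\phi(x)-1-\varepsilon_h. \tag{12}$$

Indeed, the left side is nondecreasing in $h$, so for $h\ge2$ it is at least $-2x-2\log2$. Lemma 2(1) and $\kappa\le D$ give $\phi(x)\le|x|+O(1)$. This proves (12) for $x\le-x_0$, with $x_0$ a constant. On $[-x_0,\infty)$, the left side converges uniformly to $e^{-x}-1\ge\phi(x)-1$. We take $h$ so large that $L\varepsilon_h/h\le\zeta$.

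*The likelihood ratio.* Let $e$ be good, and leave the singleton workers aside for the moment. The average over $f$ of the likelihood ratio of $(e,f)$ is

$$\prod_{b\in\mathcal B}\frac1h\sum_{v\in e}e^{-X_{v,b}}.$$

For each $b$, at most one $X_{v,b}$ is nonzero, and at most $L$ are nonzero in all. By (12), the product is at least $e^{-s_e^+-\zeta}$.

Each element $(e,f)$ has at least $k/\zeta$ copies in the block. At most $N$ of them have had their singleton queried. So the average of $e^{-X_j(t)}\mathbb 1\{\sigma>t\}$ over the hypotheses belonging to any edge $e$ is at least

$$\mathbb 1\{\sigma>t\}\,\mathbb 1\{e\text{ good}\}\,(1-\zeta N/k)^+\,e^{-\zeta}\,e^{-s_e^+}.$$

All the factors lie in $[0,1]$, so this is at least

$$e^{-s_e^+}-\mathbb 1\{\sigma\le t\}-\mathbb 1\{e\text{ not good}\}-\zeta N/k-\zeta.$$

Average over $e$ and take $\mathbb E_0$. By Jensen's inequality and (11), the first term becomes at least $e^{-\kappa u}-\zeta$. The claim follows from (6), (7) and the bounds on the exceptional edges. $\square$

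**Proposition 4.** *In the NO case, uniformly in $\delta\in(0,1)$,*

$$C^*\ge(1-\delta)V\big(\log m-O(1)\big)-o(M).$$

*Proof.* Fix an integer $y\in[1,m]$ and a time $t\le2yMk/\kappa$. For large $J$ we have $t\le J^2$. Let $x_i$ be the average of $\kappa u$ over the blocks of class $i$. Then $\sum_ix_i\le\kappa t/(Mk)\le2y$. Proposition 3, Jensen's inequality and $\zeta=m^{-2}$ give

$$\frac1J\sum_j\mathbb P_j\{\sigma>t\}\ge\frac1Z\sum_{i\le m}\frac{e^{-x_i}}{i^2}-O(1/m).$$

By convexity,

$$\frac{e^{-x_i}}{i^2}\ge\frac{1+2\log(y/i)-x_i}{y^2}\quad(i\le y),\qquad \frac{e^{-x_i}}{i^2}\ge\frac1{i^2}-\frac{x_i}{y^2}\quad(i>y).$$

Since $\sum_{i\le y}\log(y/i)\ge y-1-\log y$, we obtain

$$\sum_{i\le m}\frac{e^{-x_i}}{i^2}\ge\frac1y+\frac1{y+1}-\frac{2+2\log y}{y^2}-\frac1{m+1}.$$

Use this bound on the $y$-th time interval of length $2Mk/\kappa$, and sum over $y\le m$. The result is

$$\frac1J\sum_j\mathbb E_j\sigma\ge\frac{2Mk}{\kappa Z}\big(2\log m-O(1)\big)=V\big(\log m-O(1)\big).$$

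The proposition now follows from (5). $\square$

*Proof of Theorem 3.* We have $V=\Omega(M)$. Choose $m$ so large that, for large $J$, the bounds of Propositions 2 and 4 differ by a factor greater than $\rho-\epsilon/2$. This proves the NP-hardness.

Now suppose an efficient policy has the stated guarantee. Let $\bar C$ be the mean of its total query cost truncated at $J^2$. Simulation estimates $\bar C$ to within $1$ in randomized polynomial time.

In the YES case, $\bar C\le(\rho-\epsilon)C^*+o(M)$, because $J^{1-\epsilon}=o(M)$.

In the NO case, interrupt the policy after $J^2$ queries and finish by applying Step 4 to all of $\mathcal J$. The interruption has probability at most $\bar C/J^2$. The resulting policy is $(\delta+1/J)$-correct and costs at most $(1+o(1))\bar C$. Proposition 4 applies to it and gives

$$\bar C\ge(1-o(1))(1-\delta)V\big(\log m-O(1)\big).$$

The estimate of $\bar C$ therefore distinguishes the two cases, and $\mathrm{NP}\subseteq\mathrm{BPP}$. $\square$

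## B Proof of the technical lemmas

*Proof of Lemma 1.* Consider the scores in favour of the true sign. By Assumption 1 and successive quantile couplings, their partial sums dominate a walk $X'$ with independent nominal increments.

The process $e^{-X'}$ is a martingale of mean one. So $X'$ ever reaches $-B$ or below with probability at most $e^{-B}$. By Wald's identity, it reaches $B$ or above within $K(B+K)$ steps on average. These two facts prove part 1, the alarm bound in part 2, and the cost bound in part 3.

If the reference is correct, the look ends no later than the first ladder time of $X'$, whose mean is $\mu_w$.

If the reference is wrong, the look can be quiet only if $-X'$ becomes positive. The walk $-X'$ sums the scores in favour of the reference under the opposite law. A change of measure at its first ladder time shows that this event has probability $\mathbb Ee^{-H}=1-p_w$. $\square$

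*Proof of Lemma 2.* Let $0=R_0<R_1<\cdots$ be the successive strict record heights of $X$. Their increments are independent copies of $H$.

The time $T_x$ is the first record time at which $x+R_l>0$. Each record with $x+R_l\le0$ is followed by another ladder step. On average, that step lowers $e^{-x-R_l}$ by $pe^{-x-R_l}$ and adds $\kappa\mu=p$ to $\kappa T_x$. Summing over the steps gives

$$\psi(x):=e^{-x}-\phi(x)=p\sum_{l\ge0}\mathbb E\big(e^{-x-R_l}-1\big)^+. \tag{13}$$

Thus $\psi$ is nonnegative, nonincreasing, and zero on $[0,\infty)$. For $x\le0$, Wald's identity gives $|x|\le D\,\mathbb ET_x\le|x|+K$. The exponential term in the definition of $\phi$ lies in $[0,1]$. Part 1 follows.

For $x\le0$, conditioning on the first step gives equality in part 2. Since $\mathbb Ee^{-\xi}=1$, the case $x=0$ says that $\mathbb E\psi(\xi)=\kappa$. For $x>0$, the monotonicity of $\psi$ then gives

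$$\mathbb E\phi(x+\xi)=e^{-x}-\mathbb E\psi(x+\xi)\ge\phi(x)-\kappa.$$

This proves part 2.

Every $s\ge0$ lies in exactly one interval $[R_l,R_{l+1})$. Hence

$$\sum_{l\ge0}\mathbb E\big[\bar F(s-R_l)\,\mathbb 1\{R_l\le s\}\big]=1.$$

Using (13) and substituting $s=y+R_l$, we find, for $x\ge0$,

$$\int_0^\infty\psi(y-x)\bar F(y)\,dy=p\int_0^x(e^{x-s}-1)\,ds=p(e^x-1-x).$$

Subtracting this from $\int_0^\infty e^{x-y}\bar F(y)\,dy=pe^x$ gives part 3. $\square$
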